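# A Müntz Criterion for Tapped Cascades of Identical Filters with Regular Onset

Claude

*Autonomous unpublished manuscript*

**Abstract.** A cascade of identical continuous-time filters with real impulse response $h$ is tapped after the stages numbered by an arbitrary set $\Lambda$. We determine when the convolution powers $h^{*l}$, $l\in\Lambda$, span $L_1(0,\alpha)$, for two classes of $h$ that are locally in some $L_p$, $p>1$. If $h$ is regularly varying at the origin with index greater than $-1$, with no smoothness assumed, the criterion is $\sum_{l\in\Lambda}1/l=\infty$. If the local order $\kappa(t)=th'(t)/h(t)$ tends monotonically to infinity as $t\to0$, with $t\kappa$ and $t\kappa'/\kappa$ bounded, it is $\sum_{l\in\Lambda}1/(l\kappa(1/l))=\infty$. The same criteria decide whether the windowed taps, followed by a memoryless network, approximate every fading-memory map on bounded slew-limited inputs. The case $h=1$ is Müntz's theorem for integer exponents.

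## 1. Introduction

A nonlinear system whose memory fades can be approximated by a bank of linear filters followed by a memoryless network [3], [15]. Sandberg and Xu [16] asked which banks will do, and in particular whether a bank can be produced from one function fixed in advance. In discrete time they showed that it suffices for the impulse responses to form a *basic set*, one whose span is dense on every finite window. One of their examples consists of the convolution powers of a single kernel. This is the tapped cascade of identical filters used in gamma networks [6].

Their verification of that example rests on a triangular matrix: the $l$th power has delay exactly $l$. In continuous time there is no such structure, and each window is infinite dimensional. Two questions arise. Which filters can be used in a cascade, and which of the stages need to be tapped?

For the integrator $h=1$ the powers are multiples of monomials, and the second question is answered by the theorems of Müntz [13] and Clarkson and Erdős [4] (see also [2]). The first question, with every stage tapped, asks for the generators of the Volterra algebra $L_1(0,\alpha)$. Ginsberg and Newman [10] showed that absence of delay is not sufficient. For the related operator theory see [8] and [9], and for the half-line problem see [14]. Under smoothness hypotheses, convolution by a kernel of finite order is similar to a power of integration [11]. For rough kernels there are asymptotic formulas for individual powers [7], but these do not control linear combinations, in which the cancellation can be exponentially large. We know of no earlier criterion for a general set of taps that covers rough kernels, or kernels of infinite order whose powers are not explicit.

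Here we give such a criterion for the two classes of kernels defined in Section 2.1. No condition is placed on the set of taps. Section 3 contains the consequences for input-output maps and functionals. We obtain no rates of approximation, and we make no claim about kernels outside these classes.

The proofs are collected in the Appendix. The classical proof of Müntz's theorem uses the fact that $\int t^ly(t)\,dt$ is a bounded analytic function of $l$ in a half-plane. For our kernels this can fail. We replace it by a local transform, valid up to exponentially small errors, and use it to relate the taps to the zeros of a bounded analytic function.

## 2. Convolution powers as basic sets

### 2.1. Preliminaries

Throughout, $h$ is a real function on $(0,\infty)$ that, for some $p>1$, belongs to $L_p(0,\alpha)$ for every $\alpha>0$. We write $(f*g)(t)=\int_0^tf(t-\tau)g(\tau)\,d\tau$, and $h^{*l}$ for the $l$-fold convolution. For large $l$ this function is locally bounded. By analogy with [16], a family of functions is a *basic set* if its span is dense in $L_1(0,\alpha)$ for every $\alpha>0$.

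We say that $h$ has *regular onset* if it is positive on some interval $(0,t_0]$ and one of the following holds.

**(F)** *Finite order.* For some $a>-1$ and every $c>0$, $h(ct)/h(t)\to c^a$ as $t\to0$. In this case we put $\kappa\equiv1$.

**(I)** *Infinite order.* The function $h$ is $C^2$ on $(0,t_0]$, and there $\kappa(t)=th'(t)/h(t)$ satisfies, for some constant $C$,
$$\kappa(0+)=\infty,\qquad t\kappa(t)\le C,\qquad 0\le -t\kappa'(t)\le C\kappa(t).$$

Neither condition restricts $h$ away from the origin. To a set $\Lambda$ of positive integers we attach the series
$$\sum_{l\in\Lambda,\ l\ge 1/t_0}\frac1{l\,\kappa(1/l)}.\tag{1}$$

### 2.2. Results concerning arbitrary sets of taps

**Theorem 1.** *Let $h$ have regular onset, and let $\Lambda$ be any set of positive integers. The following are equivalent.*

(i) *The series* (1) *diverges.*

(ii) *$\{h^{*l}:l\in\Lambda\}$ is a basic set.*

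(iii) *The span of $\{h^{*l}:l\in\Lambda\}$ is dense in $L_1(0,\alpha)$ for some $\alpha>0$.*

This follows from the Hahn–Banach theorem and the next result.

**Theorem 2.** *Let $h$ have regular onset, and let $\alpha>0$.*

(a) *If* (1) *diverges, $y\in L_1(0,\alpha)$, and $\int_0^\alpha yh^{*l}=0$ for all large $l\in\Lambda$, then $y=0$.*

(b) *If* (1) *converges, the Lipschitz functions $y$ that vanish on $[\alpha,\infty)$ and satisfy $\int_0^\alpha yh^{*l}=0$ for all $l\in\Lambda$ form an infinite-dimensional space. Moreover, each element of the closed span of $\{h^{*l}:l\in\Lambda\}$ in $L_1(0,\alpha)$ is the sum of a series $\sum_{l\in\Lambda}c_lh^{*l}$ that converges in $L_1(0,\alpha')$ for every $\alpha'<\alpha$.*

**Example 1.** Let $h(t)/t^a$ have a finite positive limit at the origin, with $a>-1$. The criterion is $\sum_{l\in\Lambda}1/l=\infty$. Thus the prime-numbered taps suffice for every continuous $h$ with $h(0)>0$, even one that is nowhere differentiable.

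**Example 2.** Let $h(t)=\exp(-|\log t|^b)$ near the origin, with $b>1$. Then $\kappa(t)=b|\log t|^{b-1}$, and the criterion is
$$\sum_{l\in\Lambda,\ l>1}\frac1{l(\log l)^{b-1}}=\infty.$$
For the log-normal onset $b=2$, every infinite arithmetic progression of taps suffices but the primes do not. For $b>2$ no set suffices.

**Example 3.** A diffusive line with transfer function $e^{-\sqrt s}$ has $\kappa(t)=1/(4t)-3/2$, so no set suffices. This can also be checked directly, because $h^{*l}$ is a multiple of $t^{-3/2}e^{-l^2/4t}$ and Müntz's theorem applies in the variable $e^{-1/4t}$.

## 3. Approximation of input-output maps and functionals

Let $U$ be the set of functions $u:\mathbb R\to[-1,1]$ with Lipschitz constant at most 1. The histories $u_t(\tau)=u(t-\tau)$, $\tau\ge0$, form a set $U_-$ that is compact under locally uniform convergence. A map $G$ has *fading memory* if $(Gu)(t)=G_0(u_t)$ for a continuous real function $G_0$ on $U_-$ (compare [3]). A *lattice map* is formed from its arguments by finitely many maxima and minima. Given $\alpha>0$ and $l_1,\dots,l_d\in\Lambda$, put
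$$(Hu)_j(t)=\int_0^\alpha h^{*l_j}(\tau)u(t-\tau)\,d\tau,\qquad j=1,\dots,d.$$

**Corollary 1.** *Let $h$ have regular onset. If* (1) *diverges, then for each fading-memory $G$ and each $\epsilon>0$ there are such an $H$, a matrix $A$, a vector $c$, and a lattice map $L$ with*
$$|(Gu)(t)-L[c+A(Hu)(t)]|<\epsilon,\qquad u\in U,\ t\in\mathbb R.$$
*If* (1) *converges, the map $(Gu)(t)=\int_0^1u(t-\tau)^2d\tau$ is at a positive uniform distance from the set of all maps $\Phi[(Hu)(t)]$, with $H$ as above and $\Phi$ arbitrary.*

There is a similar criterion for functionals.

**Corollary 2.** *Let $h$ have regular onset, $\alpha>0$, and $1<q<\infty$. Consider the affine combinations of the functionals $x\mapsto\int_0^\alpha xh^{*l}$, over those $l\in\Lambda$ for which $h^{*l}$ is bounded on $(0,\alpha)$. Lattice maps of these approximate uniformly every real continuous functional on every compact subset of $L_q(0,\alpha)$ if and only if* (1) *diverges. The same holds with polynomials in place of lattice maps.*

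## Appendix

### A.1. The transfer function

Rescaling time preserves regular onset and the convergence of (1), since $\kappa(t/2)$ is comparable to $\kappa(t)$. So we work on the window $(0,1)$ and set $h=0$ beyond it. Let
$$F(s)=\int_0^1h(t)e^{-st}dt,\qquad \varphi=-\log F.$$
For large real $\sigma$ define
$$m=\varphi'(\sigma),\quad N=1/m,\quad k=\sigma m,\quad \rho=(-\varphi''(\sigma))^{-1/2},\quad \eta=N/\rho,$$
$$\ell(\tau)=\min\{\log(2+|\tau|/\rho),\,k\}.$$
These quantities are evaluated at $\sigma$ unless another argument is shown. All estimates are for sufficiently large $\sigma$, and $o(\cdot)$ refers to $\sigma\to\infty$. Constants implicit in $\lesssim$ and $\asymp$ depend only on $h$. Constants $c,C>0$ may also depend on parameters already fixed.

**Lemma 1.** *The quantities $F(\sigma),m,\rho$ are positive, $m$ decreases to $0$, and $\varphi(\sigma)=o(\sigma)$. Moreover:*

(a) *$k\asymp\kappa(m)$, $\ 1\lesssim k\lesssim N$, $\ \rho\asymp\sigma/\sqrt k$, and $k(\sigma)\lesssim k(\sigma')$ for $\sigma\le\sigma'$.*

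(b) *For some $c_0>0$, $\varphi$ is holomorphic on $|s-\sigma|\le c_0\rho$, and there $|\varphi'''|\lesssim\rho^{-3}$.*

(c) *For each $\delta>0$ there are $\varepsilon,c>0$ such that, for $l\ge N/4$,*
$$\int_{|\tau|\ge\delta\rho}e^{\varepsilon N\ell(\tau)}|F(\sigma+i\tau)|^l\,d\tau\le e^{-cN}F(\sigma)^l.$$

*Proof.* We first prove everything except (c), together with the bound
$$|F(\sigma+i\tau)|\le F(\sigma)\exp\big(-\gamma\min\{\log(1+\tau^2/\rho^2),k\}\big)\tag{2}$$
for some $\gamma>0$. For small $|\tau|/\rho$, (2) follows from (b).

In case (F), Potter's bounds [1, Theorem 1.5.6] and dominated convergence give $F(\sigma z)/F(\sigma)\to z^{-a-1}$ uniformly on $\operatorname{Re}z\ge1/2$. Hence $k\to a+1$ and $\rho\asymp\sigma$, and the assertions follow.

In case (I), take $t_0\le1$ and first suppose that $h=0$ beyond $t_0$. We have $-(\log h)''=(\kappa-t\kappa')/t^2\asymp\kappa/t^2$. So the probability density $h(t)e^{-\sigma t}/F(\sigma)$ is log-concave. Its mode $t_\sigma$ solves $\kappa(t_\sigma)=\sigma t_\sigma$ and decreases to $0$.

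Put $d=t_\sigma/\sqrt{\kappa(t_\sigma)}=o(t_\sigma)$. On $|t-t_\sigma|\le d$ the second derivative of the log-density is comparable to $-d^{-2}$. The density is therefore $\gtrsim1/d$ on that interval, and $\lesssim d^{-1}e^{-c|t-t_\sigma|/d}$ everywhere. Its mean is $m=t_\sigma+O(d)$, and its variance is $\rho^{-2}\asymp d^2$. This gives (a). The exponential tail keeps $e^{m(s-\sigma)}F(s)/F(\sigma)$ within $1/2$ of $1$ on a disc of radius $\asymp\rho$, which gives (b).

The characteristic function of the density is $O(\rho/|\tau|)$ by unimodality. Its modulus is at most $1-c\min(1,\tau^2/\rho^2)$, because the density has a uniform component of fixed mass and length $2d$. These two bounds give (2).

Restoring $h$ on $(t_0,1)$ adds $O(e^{-t_0\operatorname{Re}s})$ to $F$. Since $F(\sigma)=e^{-o(\sigma)}$ and $k,\rho=o(\sigma)$, the conclusions persist.

For (c), note that $\ell(\tau)$ is at most a constant times the minimum in (2) when $|\tau|\ge\delta\rho$. Take $\varepsilon$ small. Where $\log(1+\tau^2/\rho^2)\le k$, the integrand is at most $F(\sigma)^l(1+\tau^2/\rho^2)^{-\gamma l/2}$, and $\rho\lesssim N^2$. For the remaining $\tau$, use the Hausdorff–Young bound $\int|F(\sigma+i\tau)|^{p'}d\tau\le C$, valid for some finite $p'$. Their contribution is at most
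$$CF(\sigma)^{l-p'}e^{\varepsilon\sigma-\gamma k(l-p')}\le e^{-c\sigma}F(\sigma)^l.\qquad\square$$

We will use these consequences freely: $\eta\asymp k^{-1/2}$, $\ N\lesssim\sigma\lesssim N^2$, $\ \rho\asymp\sqrt{\sigma N}$, $\ -\sigma m'/m\asymp1$, and $\rho$ is a Lipschitz function of $\sigma$. Also
$$l\,m(\sigma)\asymp1\quad\Longrightarrow\quad\sigma\asymp l\kappa(1/l).\tag{3}$$
We decrease $c_0$ so that $c_0\le1/3$, $\ 4c_0\rho\le\sigma$, and $|\sigma-\xi-i\rho(\xi)|\ge4c_0\rho$ for all large $\xi$.

### A.2. A local transform

This section combines the saddle-point method for convolution powers [5] with Fourier inversion along complex contours, as in analytic microlocal analysis [17]. We prove what is needed.

Fix a large *center* $\sigma$. Let $\psi$ be holomorphic on $|s-\sigma|\le c_0\rho$ and real on the real axis, with
$$\tfrac12\le\psi'(\sigma)\le2,\qquad|\psi''|\le\varepsilon_0N/\rho^2.\tag{4}$$
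Introduce local coordinates
$$n=N\psi'(\sigma),\quad w=\frac{s-\sigma}\rho,\quad z=\eta\,(\varphi(s)-\varphi(\sigma)),\quad \zeta_l=\frac{l-n}{n\eta},$$
and define $P$ by $nP(z)=\psi(s)-\psi(\sigma)-n(\varphi(s)-\varphi(\sigma))$. Then
$$e^{\psi(s)}F(s)^l=e^{\psi(\sigma)}F(\sigma)^l\,e^{n(P(z)-\zeta_lz)}.$$
By Lemma 1, $z=w+O(w^2)$, $\ P(0)=P'(0)=0$, and $P''=1+O(\varepsilon_0+|z|)$. Let $z(\zeta)$ solve $P'(z)=\zeta$, and put
$$S(z,\zeta)=P(z)-P(z(\zeta))-\zeta\,(z-z(\zeta)).$$
Fix small $\varepsilon_0,R_0>0$, depending only on $h$, so that for $|z|,|\zeta|\le2R_0$ each of
$$dz/dw,\qquad P'',\qquad 2S/(z-z(\zeta))^2,\qquad 2S/(\zeta-P'(z))^2$$
is within $1/100$ of $1$. We also require $R_0\eta\le1/2$.

For fixed $R\le R_0$, let $\|f\|_R$ be the maximum modulus of a holomorphic $f$ on the disc of radius $R$ about $0$, and define
$$T_Rf(\zeta)=\frac1i\sqrt{\frac n{2\pi}}\int_{-iR}^{iR}f(z)e^{nS(z,\zeta)}dz,\qquad T'_Rf(z)=\sqrt{\frac n{2\pi}}\int_{-R}^{R}f(\zeta)e^{-nS(z,\zeta)}d\zeta.$$
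Let $s_l$ be the real point corresponding to $z(\zeta_l)$, so that $\psi'(s_l)=l\varphi'(s_l)$, and put
$$H_l=\rho(2\pi n)^{-1/2}e^{\psi(s_l)}F(s_l)^l.$$
For a function $A(s)$, write $\tilde A(z)=A(s)\,dw/dz$.

**Lemma 2.** (a) *For $|\zeta|\le R/4$ and $|z|\le R/4$, respectively,*
$$|T_Rf(\zeta)|\lesssim\sup_{|z|\le R}|f(z)|e^{-n|z-z(\zeta)|^2/4},\qquad|T_R'f(z)|\lesssim\sup_{|\zeta|\le R}|f(\zeta)|e^{-n|\zeta-P'(z)|^2/4}.$$

(b) *On the disc of radius $R/16$, both $T_{R/4}T_R'f$ and $T'_{R/4}T_Rf$ equal $f+O(e^{-cN}\|f\|_R)$.*

(c) *Fix $0<\delta\le R/2$, and let $|\zeta_l|\le R/4$. Let $\Gamma$ be a vertical segment whose midpoint is real and within $\delta\rho/10$ of $s_l$, and whose half-length is within $\delta\rho/50$ of $\delta\rho$. Then*
$$\frac1{2\pi i}\int_\Gamma Ae^\psi F^l\,ds=H_l\big[T_R\tilde A(\zeta_l)+O(e^{-cN}\|\tilde A\|_R)\big].$$

*Proof.* (a) Replace $[-iR,iR]$ by the broken line through $z(\zeta)$. Its pieces are within $15^\circ$ of vertical, so on them $\operatorname{Re}S\le-|z-z(\zeta)|^2/3$. For $T_R'$ use the broken line through $P'(z)$, on which $\operatorname{Re}S\ge|\zeta-P'(z)|^2/3$.

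(b) The difference $S(z,\zeta_0)-S(z,\zeta)$ is affine in $z$ with slope $\zeta-\zeta_0$. Integrating first in $z$ gives
$$T_{R/4}T_R'f(\zeta_0)=\frac1{2\pi i}\int_{-R}^Rf(\zeta)\,\frac{e_+(\zeta)-e_-(\zeta)}{\zeta-\zeta_0}\,d\zeta,$$
where $e_\pm(\zeta)=\exp\big(n[S(\pm iR/4,\zeta_0)-S(\pm iR/4,\zeta)]\big)$. Move the path to the broken line through $P'(iR/4)$. There $|e_+|\le e^{-cN}$ by the two inequalities in the proof of (a). Then move the $e_-$ term to the broken line through $P'(-iR/4)$, where $|e_-|\le e^{-cN}$. The residue crossed is $f(\zeta_0)$. The other identity is obtained in the same way, since $S(z,\zeta)-S(z_0,\zeta)$ is affine in $\zeta$.

(c) Change variables from $s$ to $z$, and join the ends of the path to $\pm iR$ by segments. These lie within $15^\circ$ of the vertical through $z(\zeta_l)$, at distance at least $\delta/2$ from that point. On them $|e^{nS}|\le e^{-cN}$. $\square$

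The points $\zeta_l$ have spacing $1/(n\eta)$. Hence, for any $\lambda$ of them in $[-1,1]$, the moduli of the Lagrange basis polynomials on the unit disc have sum at most
$$(4n\eta)^{\lambda-1}/(\lambda-1)!\le(CN/\lambda)^\lambda.\tag{5}$$
The logarithm of this bound is a small multiple of $N$ when $\lambda/N$ is small.

### A.3. Proof of Theorem 2(a)

Suppose that $y\ne0$ is orthogonal to $h^{*l}$ for all large $l\in\Lambda$. We show that (1) converges. Take $y$ real, and rescale so that $\max\operatorname{supp}y=1$ and $\|y\|_1=1$. With $Y(s)=\int_0^1y(t)e^{st}dt$, Laplace inversion gives
$$\int_{\operatorname{Re}s=\sigma}Y(s)F(s)^l\,ds=0\tag{6}$$
for all large $l\in\Lambda$. Set $R=R_0$. We will choose a small $r>0$, and then a small $\varepsilon>0$.

*Step 1: good scales.* The entire function $e^{-s}Y(s)$ is bounded by 1 in the right half-plane. Its canonical factorization there [12] has no exponential factor, because $1\in\operatorname{supp}y$. Thus
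$$\operatorname{Re}s-\log|Y(s)|=\int K(s,a)\,d\mu(a),\qquad K(s,a)=\frac1{2\operatorname{Re}a}\log\Big|\frac{s+\bar a}{s-a}\Big|.$$
For imaginary $a$, $K$ means $\operatorname{Re}s/|s-a|^2$. The positive measure $\mu$ has mass $2\operatorname{Re}a$ at each zero $a$ in the open half-plane, is otherwise carried by the imaginary axis, and satisfies $\int d\mu/(1+|a|^2)<\infty$.

The numbers $\beta_i=4^{-i}\mu\{|a|\le2^{i+5}\}$, $i\ge0$, are therefore summable. Call a large integer $j$ *good* if
$$\sum_{i=j}^{j'}\beta_i\le\varepsilon\sum_{i=j}^{j'}\frac1{k(2^i)}\qquad\text{for all }j'\ge j.$$
Working from left to right, we can cover the other large $j$ by disjoint intervals on which this inequality fails. Hence
$$\sum_{j\text{ not good}}1/k(2^j)<\infty.\tag{7}$$
Now let $j$ be large and good, and let $2^j\le\sigma\le2^{j+2}$. Summation by parts and Lemma 1(a) give
$$\sum_{i\ge j}\beta_i\omega_i\lesssim\frac\varepsilon k\sum_{i\ge j}\omega_i\quad\text{for nonincreasing }\omega_i\ge0.\tag{8}$$

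*Step 2: factoring $Y$ near $\sigma$.* Let $\mathcal Z$ be the set of zeros in $|s-\sigma|<\sigma/2$, counted with multiplicity. Then $\#\mathcal Z\lesssim2^j\beta_j\lesssim\varepsilon N$. Write the potential of the rest of $\mu$ as $V=V_1+V_2$, where $V_2$ comes from $|a|>2^{j+5}$.

Since $0\le K\le\operatorname{Re}s/|s-a|^2$, we have $V_1(\sigma)\lesssim\varepsilon N$. Also $V_1$ is nonnegative, and harmonic on $|s-\sigma|<\sigma/2$. So on $|s-\sigma|\le\sigma/4$ its first and second derivatives are $\lesssim\varepsilon N/\sigma$ and $\lesssim\varepsilon N/\sigma^2$.

On $|s|\le|a|/2$, the function $K(\cdot,a)$ is harmonic, vanishes on the imaginary axis, has gradient $(|a|^{-2},0)$ at $0$, and has second derivatives $O(|a|^{-3})$. In particular, for $|a|>2^{j+5}$,
$$K(\sigma,a)-K(\sigma+i\tau,a)\lesssim\sigma|a|^{-2}\min(1,|\tau|/|a|).$$
Put $\theta_j=\int_{|a|>2^{j+5}}|a|^{-2}d\mu$, which tends to $0$. By (8),
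$$\partial_\sigma V(\sigma)=\theta_j+O(\varepsilon/k),\qquad|\nabla^2V|\lesssim\varepsilon N/\sigma^2\ \text{ on }|s-\sigma|\le\sigma/4,$$
$$V(\sigma)-V(\sigma+i\tau)\lesssim\min\{\varepsilon N\log(2+|\tau|/\sigma),\ \varepsilon N+\theta_j\sigma\}\lesssim\varepsilon N\ell(\tau).$$

Let $\Pi(w)$ be the monic polynomial whose zeros are those of $Y$ in $|w|<2c_0$, and let $d\lesssim\varepsilon N$ be its degree. Write $Y=\pm\Pi e^\psi$ on $|w|\le c_0$, with $\psi$ real on the real axis. Each element of $\mathcal Z$ contributes $O(1/\rho)$ to $\psi'$ and $O(1/\rho^2)$ to $\psi''$. Its contribution to $\log|Y(\sigma+i\tau)|-\psi(\sigma)$ is at most $C+\log(1+\min(|\tau|,\sigma)/\rho)\lesssim\ell(\tau)$. Therefore
$$\psi'(\sigma)=1-\theta_j+O(\varepsilon\eta),\quad|\psi''|\lesssim\frac{\varepsilon N}{\rho^2},\quad|Y(\sigma+i\tau)|\le e^{\psi(\sigma)+C\varepsilon N\ell(\tau)},\tag{9}$$
with constants depending only on $h$. In particular (4) holds.

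*Step 3: taps force zeros.* We claim that
$$\#\{l\in\Lambda:|\zeta_l|\le r\}\le2d+C.\tag{10}$$
Let $A(s)=\Pi(w)$ and $f=T_R\tilde A$. Then $\|\tilde A\|_R\lesssim1$ and $\|f\|_{R/4}\lesssim1$. For $|\zeta_l|\le r$ we have $H_l\ge e^{\psi(\sigma)-nr^2}F(\sigma)^l$. Split (6) at $|\tau|=R\rho/2$, and apply (9), Lemma 1(c), and Lemma 2(c). If $r$ and $\varepsilon$ are small, we obtain $|f(\zeta_l)|\le e^{-cN}$ for each $l$ counted in (10).

Suppose there are $\lambda=2d+\lambda_0$ such $l$, with $\lambda_0$ a fixed integer. By (5), for small $\varepsilon$ the Lagrange interpolant of $f$ at these points is $O(e^{-cN})$ on the unit disc. Subtract it from $f$ and divide by $\prod(\zeta-\zeta_l)$. The maximum principle gives
$$\|f\|_{4r}\lesssim(40r/R)^\lambda+e^{-cN}.$$
We may assume $40r/R\le\sqrt r$. By Lemma 2(a) and (b), applied to $T'_{R/4}f$,
$$\max_{|w|\le r}|\Pi(w)|\lesssim r^{\lambda/2}+e^{-cN},$$
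where $c$ does not depend on the small number $\varepsilon$. The left side is at least $r^d$, because $\Pi$ is monic. Since $d\lesssim\varepsilon N$, this is impossible for small $\varepsilon$ and large $\lambda_0$. This proves (10).

*Step 4: summation.* Let $\Lambda_j=\{l\in\Lambda:N(2^j)\le l<N(2^{j+1})\}$. By (3), it suffices to show that $\sum_j2^{-j}\#\Lambda_j<\infty$. Always $2^{-j}\#\Lambda_j\lesssim1/k(2^j)$, so (7) handles the $j$ that are not good.

For large good $j$ and $l\in\Lambda_j$, choose the center $\sigma$ by $l\,m(\sigma)=1-\theta_j$. It lies in $[2^j,2^{j+2}]$, and (9) gives $\zeta_l=O(\varepsilon)$. Thus (10) bounds the number of elements of $\Lambda$ within $cN\eta$ of $l$.

Apply this to a maximal subset of $\Lambda_j$ with separation $cN(2^j)\eta(2^j)$. The subset has at most $C\sqrt k\le C2^{j/4}$ elements. Their centers are $c\rho$-separated, so the discs $|w|<2c_0$ have bounded overlap. Consequently
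$$\#\Lambda_j\le C(2^j\beta_j+2^{j/4}),$$
and the sum converges. $\square$

### A.4. Proof of Theorem 2(b)

Assume that (1) converges, and rescale so that $\alpha=1$. We may add the integers $\lfloor i^{4/3}\rfloor$ to $\Lambda$, and we set aside finitely many elements when necessary. We fix a small $r>0$ and then a large integer $M$, both depending only on $h$. The aim is to bound the coefficients of a finite sum $g=\sum c_lh^{*l}$ in terms of
$$\|g\|_*=\|1*g\|_{L_1(0,1)}\le\|g\|_{L_1(0,1)}.$$

*Step 1: one zero for each tap.* For $l\in\Lambda$ and large $\xi_l$ put
$$a_l=\xi_l+i\rho(\xi_l),\qquad b_l(s)=\frac{1-s/a_l}{(1+s/\bar a_l)(1+s/\xi_l)}.$$
Then $-3/\xi_l\le b_l'(0)<0$. Choose the $\xi_l$ so that
$$l\,m(\xi_l)=x_l,\qquad x_l=1+2M\sum_{i\in\Lambda,\ i>l}b_i'(0)\in[\tfrac12,1].$$
This is possible once a finite part of $\Lambda$ is removed. Indeed, by (3) the equations then define a continuous self-map of $[\frac12,1]^\Lambda$, which has a fixed point by the Schauder–Tychonoff theorem. Again by (3), $\sum1/\xi_l<\infty$.

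Let $B=\prod b_l$ and $B^*(s)=\overline{B(\bar s)}$. In the right half-plane these functions are bounded by 1 and decay faster than any power of $|s|$.

*Step 2: estimates for $B$.* Recall that $|\sigma-a_l|\ge4c_0\rho$. Put
$$D(d)=\sum_l\min(1,\sigma/\xi_l)\log\big(1+d/|\sigma-a_l|\big).$$
We claim that
$$D(\rho)=o(N),\qquad D(\sigma)\lesssim N.\tag{11}$$
In case (F), both are $\lesssim\sum\min(1,\sigma^2/\xi_l^2)=o(\sigma)=o(N)$.

In case (I), the $x_l$ with $\xi_l\asymp\sigma$ differ by $O(M/k)$. So for $\rho\le d\le\sigma/2$, the integers $l=x_l/m(\xi_l)$ with $|\xi_l-\sigma|\le d$ lie in an interval of length $\lesssim N(d/\sigma+M/k)\lesssim d/k$. For larger $d$ use $l\le N(\xi_l)$. Thus
$$\#\{l:|\sigma-a_l|\le d\}\lesssim d/k\qquad(d\ge\rho).$$
It follows that $D(d)\lesssim(d/k)\log(2+\sigma/d)$ for $\rho\le d\le\sigma$. Since $k\to\infty$, (11) follows.

From now on $\psi=s+M\log(BB^*)$, taken real on the real axis. On $|w|\le c_0$,
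$$|\psi''|\lesssim M\sum|\sigma-a_l|^{-2}\lesssim MD(\rho)/\rho^2=o(N/\rho^2).$$
We also have $|(b_i'/b_i)(\sigma)|\lesssim1/|\sigma-a_i|$, and $|(b_i'/b_i)(\sigma)-b_i'(0)|\lesssim\sigma/\xi_i^2$ when $\xi_i\ge2\sigma$. Hence for $l\in\Lambda$ with $l\asymp N$,
$$|\psi'(\sigma)-x_l|\lesssim MD(\rho)/\rho=o(\eta).\tag{12}$$
So $\psi'(\sigma)\to1$, $\ \psi(\sigma)=\sigma-o(\sigma)$, and (4) holds at every large center. The function $n(\sigma)=N\psi'(\sigma)$ is eventually increasing. The saddle $s_l$ solves $n(s_l)=l$, so it does not depend on the center. The values of $H_l$ computed at nearby centers are comparable.

Next, with $\tau'=\min(|\tau|,\sigma)$,
$$\log\Big|\frac{b_l(\sigma+i\tau)}{b_l(\sigma)}\Big|\lesssim\min(1,\sigma/\xi_l)\log\big(1+\tau'/|\sigma-a_l|\big).$$
For $\xi_l\le2\sigma$ this follows from the triangle inequality and $|s-a_l|\le|s+\bar a_l|$. For $\xi_l>2\sigma$, put $v=\min(1,|\tau|/\xi_l)$. The Blaschke factor contributes at most $Cv\sigma/\xi_l$, and the factor $(1+s/\xi_l)^{-1}$ at most $-cv^2$. The total is $\lesssim\sigma\tau'/\xi_l^2$, as required.

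By concavity, $D(\tau')\le\min\{(1+|\tau|/\rho)D(\rho),D(\sigma)\}$. By (11) this is $o(N)\log(2+|\tau|/\rho)$, uniformly in $\tau$. Also $|B|\le1$ and $\log|B(\sigma)|=o(\sigma)=o(Nk)$. Hence
$$\log|B(\sigma+i\tau)/B(\sigma)|\le o(N)\,\ell(\tau),$$
and likewise for $B^*$.

Put $Z=(B/B^*)^M$ and $W=|Z|+|Z|^{-1}$, and interpret $e^\psi$ as $e^s(BB^*)^M$ throughout the half-plane. Let $\Gamma_l$ be the vertical segment with midpoint $s_l$ and half-length $r\rho(s_l)/100$. Since $N(s_l)\asymp l$, Lemma 1(c) gives
$$\int_{\{\operatorname{Re}s=s_l\}\setminus\Gamma_l}W\,|e^\psi F^l|\,|ds|\le e^{-cl}H_l.\tag{13}$$

Finally,
$$\Big(\log\frac B{B^*}\Big)'(s)=\sum_l\frac{8is\,\xi_l\,\rho(\xi_l)}{(s^2-a_l^2)(s^2-\bar a_l^2)}.$$
At $s=\sigma$ every term is $i$ times a positive number. Write the sum there as $iq/\rho$, and set $Q=Mrq$. Each term changes by a factor $1+O(|w|)$ on $|w|\le c_0$, and $|Z|=1$ on the real axis. So
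$$\log|Z(s)|=-Mq\,(\operatorname{Im}w)\,(1+O(|w|)),\tag{14}$$
and $q$ changes by a factor $1+O(|w|)$ between nearby centers. Termwise comparison gives $q\lesssim D(\rho)$.

If $|\zeta_l|\le R_0$, then (12) shows that $\xi_l\asymp\sigma$ and $|\xi_l-\sigma|\lesssim\rho$. Such an $l$ contributes $\gtrsim1$ to $q$. These $l$ range over an interval of length $\gtrsim\sqrt N$, and $\Lambda$ contains the large integers $\lfloor i^{4/3}\rfloor$. Thus
$$N^{1/4}\lesssim\#\{l\in\Lambda:|\zeta_l|\le R_0\}\lesssim q=o(N).\tag{15}$$

*Step 3: groups of taps.* Choose centers $\sigma_j$ successively, with $\sigma_{j+1}-\sigma_j$ between $r\rho(\sigma_j)/400$ and $r\rho(\sigma_j)/200$, so that at each center after the first
$$\sum_{l\in\Lambda}\log^+\frac{rn\eta}{|l-n|}\lesssim q.\tag{16}$$
This is possible by averaging. The value $n$ ranges over an interval of length $\asymp rn\eta$, each term has mean $O(1)$, and by (15) only $O(q)$ terms occur.

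The $j$th *group* consists of the $l\in\Lambda$ between $n(\sigma_j)$ and $n(\sigma_{j+1})$. In the coordinates at $\sigma_j$, its members satisfy $0<\zeta_l<r/100$.

Let $g=\sum c_lh^{*l}$ be a finite sum over groups with $j\ge j_0$, where $j_0$ is large. Using the coordinates at $\sigma_j$, define
$$X_j=\sup\Big\{\Big|\sum_{l\text{ in group }j}c_lH_lf(\zeta_l)\Big|:\|f\|_{r/40}\le1\Big\},\qquad X=\max_je^{Q(\sigma_j)/2}X_j.$$
By (5) and (15),
$$|c_l|H_l\le e^{o(l)}X_j\qquad\text{for }l\text{ in group }j.\tag{17}$$
Suppose $A$ is holomorphic with $|A|\le W$ on the disc $\Delta_j=\{|s-\sigma_j|\le r\rho(\sigma_j)/9\}$. By (14), $|A|\le2e^{Q(\sigma_j)/8}$ there. Lemma 2(a) and (c) with $R=r/10$, together with (17), give
$$\Big|\sum_{l\text{ in group }j}\frac{c_l}{2\pi i}\int_{\Gamma_l}Ae^\psi F^lds\Big|\le Ce^{Q(\sigma_j)/8}X_j\le Ce^{-3Q(\sigma_j)/8}X.\tag{18}$$
These bounds are summable in $j$, because $q(\sigma_j)\gtrsim\sigma_j^{1/8}$.

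We will prove that
$$X\le\|g\|_*.\tag{19}$$

*Step 4: a test function.* Assume $X>0$. Take as center $\sigma=\sigma_j$, where $j$ attains the maximum $X$. Choose $f_0$ attaining at least half the supremum $X_j=e^{-Q/2}X$.

Let $\omega(\zeta)=\prod(\zeta-\zeta_l)$, over the $l\in\Lambda$ with $|\zeta_l|\le20r$. Let $\mathcal C$ be the circle whose diameter is the $\zeta$-interval corresponding to $[n(\sigma_j),n(\sigma_{j+1})]$. By (15) and (16), $|\omega|\ge r^{Cq}$ on $\mathcal C$, with $C$ depending only on $h$. Define
$$f(\zeta)=e^{-Q\zeta^2/(50r^2)}\cdot\frac1{2\pi i}\oint_{\mathcal C}f_0(v)\,e^{Qv^2/(50r^2)}\,\frac{\omega(\zeta)-\omega(v)}{(\zeta-v)\,\omega(v)}\,dv.$$
Then $f(\zeta_l)=f_0(\zeta_l)$ in group $j$, and $f$ vanishes at the other zeros of $\omega$. Since $Q=Mrq$, we can fix $M$ so large that the second factor is at most $e^{Q/100}$ on $|\zeta|\le R_0$. Also $\|f\|_{R_0}\le e^{o(N)}$.

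Define $A$ by $\tilde A=T'_{R_0}f$. Lemma 2 gives
$$\frac1{2\pi i}\int_{\Gamma_l}Ae^\psi F^lds=H_l\big[f(\zeta_l)+O(e^{-cN})\big]\qquad(|\zeta_l|\le20r).\tag{20}$$
Consider the rectangle $|\operatorname{Re}w|\le11r$, $|\operatorname{Im}w|\le2r$. There $|P'(z)-w|\le r/20$, since $r$ is small and $\psi''=o(N/\rho^2)$. By Lemma 2(a),
$$|A(s)|\lesssim\sup_{|\zeta-w|\le r/10}|f(\zeta)|+e^{-cN}.$$
Hence on this rectangle
$$|A|\le e^{Q/9},\qquad\text{and}\qquad|A|\le e^{-Q}\ \text{ where }|\operatorname{Re}w|\ge9r.\tag{21}$$

We now extend $A$ approximately to the half-plane. Let $0\le\chi\le1$ be a smooth cutoff supported in the rectangle, equal to 1 for $|\operatorname{Re}w|\le10r$, $|\operatorname{Im}w|\le r$, with gradient $\lesssim1/(r\rho)$ in $s$. Put
$$A_1(s)=\chi(s)A(s)-\frac1\pi\iint\frac{A(v)\,\bar\partial\chi(v)}{s-v}\Big(\frac{Z(s)}{Z(v)}\Big)^{-\operatorname{sgn}\operatorname{Im}v}d\,\mathrm{area}(v).$$
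Since $1/(\pi s)$ is a fundamental solution of $\bar\partial$, the function $E=(BB^*)^MA_1$ is holomorphic in the right half-plane. On the support of $\bar\partial\chi$, either $|\operatorname{Im}w|\ge r$ or $|\operatorname{Re}w|\ge10r$. So (14) and (21) give, everywhere in the half-plane,
$$|A_1-\chi A|\le e^{-4Q/5}\,W.\tag{22}$$

*Step 5: evaluating the test function.* Let
$$I=\sum_l\frac{c_l}{2\pi i}\int_{\operatorname{Re}s=s_l}A_1e^\psi F^l\,ds=\sum_l\frac{c_l}{2\pi i}\int_{\operatorname{Re}s=s_l}E\,e^sF^l\,ds.$$
The function $E$ decays rapidly in the half-plane, and on the imaginary axis $|E|\le e^{-4Q/5}(|B|^{2M}+|B^*|^{2M})$. So $sE(s)$ is the Laplace transform of a function $\upsilon$ on $(0,\infty)$ with $|\upsilon|\le Ce^{-4Q/5}$. We have $I=(\upsilon*1*g)(1)$, whence
$$|I|\le Ce^{-4Q/5}\|g\|_*.\tag{23}$$

For a lower bound we divide $I$ into three parts.

First, consider the parts of the lines outside the segments $\Gamma_l$. By (13), (17), (21), and (22), they contribute at most $Ce^{-4Q/5}X$. Here the term $\chi A$ occurs only for $l\asymp N$, and $Q=o(N)$.

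Second, consider the segments $\Gamma_l$ for the groups $i$ with $|\sigma_i-\sigma|>9.5r\rho$. The disc $\Delta_i$ meets the rectangle only where $|\operatorname{Re}w|\ge9r$. So $|A_1|\le2e^{-4Q/5}W$ on $\Delta_i$. By (18), these groups contribute at most $Ce^{-4Q/5}X$ in all.

Third, for the remaining groups $\chi=1$ on $\Delta_i$. By (18) and (22), the part $A_1-A$ contributes at most $Ce^{-4Q/5}X$. By (17), (20), and the choice of $f$, the part $A$ contributes
$$\sum_{l\text{ in group }j}c_lH_lf_0(\zeta_l)+O(e^{-cN}X).$$

Combining these estimates with (23), we get
$$\tfrac12e^{-Q/2}X\le Ce^{-4Q/5}\big(X+\|g\|_*\big),$$
where $C$ is independent of $g$ and of the large number $j_0$. Since $Q\to\infty$, (19) follows for large $j_0$.

*Step 6: conclusion.* We have $H_l\ge e^{s_l-o(s_l)}F(s_l)^l$ and $s_l\gtrsim l$. Since $h$ is positive near the origin, $\int|h|e^{-st}dt=F(s)(1+O(e^{-cs}))$ for large real $s$. Hence $\|h^{*l}\|_{L_1(0,x)}\le2e^{xs_l}F(s_l)^l$ for large $l$. By (17) and (19), for every $x<1$,
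$$\|c_lh^{*l}\|_{L_1(0,x)}\le e^{-(1-x-o(1))s_l}\,\|g\|_*.\tag{24}$$

So the coefficient functionals extend continuously to the closed span of the groups $j\ge j_0$. Each element of that span is the sum of its series in $L_1(0,x)$. The coefficients of the added integers vanish on the span of the original ones, and the powers set aside add only a finite-dimensional space. This proves the assertion about series.

Let $\mathcal M$ be the closed span in $L_1(0,1)$ of the primitives $1*h^{*l}$, $l\in\Lambda$. By (24), restriction from $\mathcal M$ to $L_1(0,\frac12)$ is compact. Restriction from $L_1(0,1)$ is not compact, so $\mathcal M$ has infinite codimension. For each bounded $y_1$ orthogonal to $\mathcal M$, put $y(t)=\int_t^1y_1$ on $[0,1]$ and $y=0$ afterward. This function is Lipschitz and orthogonal to every $h^{*l}$, $l\in\Lambda$. $\square$

### A.5. Proofs of the corollaries

*Corollary 1.* Suppose that (1) diverges. By uniform continuity there is an $\alpha$ such that making a history constant after time $\alpha$ changes $G_0$ by less than $\epsilon/2$. It remains to approximate a continuous function on the compact set of histories restricted to $[0,\alpha]$. By Theorem 2(a), affine combinations of the tap functionals take any prescribed values at any two distinct points of this set. By the lattice form of the Stone–Weierstrass theorem [18], the lattice they generate is dense.

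Suppose that (1) converges. By Theorem 2(b), there is a nonzero $y_1\in U_-$ supported in $[0,\frac12]$ and orthogonal to all the taps. Let $y_2\in U_-$ be nonzero and supported in $[\frac12,1]$. Every $H$ has the same value at the zero history as at $y_1$ (if $\alpha\ge\frac12$) or at $y_2$ (if $\alpha<\frac12$). The error is therefore at least $\frac12\min_i\int y_i^2$. $\square$

*Corollary 2.* Theorem 3 of [16] states that, in a reflexive space, each of the two approximation properties holds exactly when no nonzero element is annihilated by all the given functionals. Apply Theorem 2. $\square$
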